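# Model Alignment with Human Comparisons Without a Choice Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for aligning a model with human comparisons usually assume that the probability of a choice is a fixed function of the utility gap. We remove this assumption. The evaluator need only favor the better response by some minimum margin, and may otherwise vary adversarially with the context, the pair and the history. We give a probabilistic bisection algorithm for arbitrary model classes and finite response sets that asks one comparison per context. For every finite family of utilities, matching bounds determine the minimax number of mistakes, up to absolute constants and a factor of three in the precision. The governing quantity is a splitting dimension, and our main theorem bounds it by a form of the eluder dimension, the measure used when the choice model is known. For a class $\mathcal F$ of rank-$k$ utilities and margin $c$, the minimax number of $\varepsilon$-mistakes is $\Theta(c^{-2}k\log(1/\varepsilon)\log|\mathcal F|)$ for small $\varepsilon$, whatever the number of responses. Knowing the choice model exactly saves at most the factor $\log(1/\varepsilon)$. We also obtain a condition, necessary and sufficient up to a logarithm, for comparisons to be more valuable than labels.

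## 1. Introduction

People often find it easier to compare two answers than to score one, and much of model alignment is built on such comparisons. Cao and Bayati (2024) ask when this feedback improves on supervised learning. For sparse linear models and a random utility evaluator, they select features from labels and then refine one direction at a time by probabilistic bisection. They leave three questions open: how to bisect in many dimensions at once, how to learn actions rather than predictions, and how to select queries optimally.

Passing from predictions to actions exposes a difficulty. A prediction can be moved continuously until the evaluator is indifferent, so only the direction of each preference matters. Actions, such as treatments, assortments or texts, come from a given set that may be enormous and irregular. The learner must then judge responses that it has never shown to anyone.

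The usual remedy is a choice model such as Bradley–Terry, which converts preference frequencies into utility gaps that can be extrapolated. But an evaluator may notice a tiny difference between two similar texts and overlook a larger one between dissimilar texts. In that case no function, known or unknown, links frequencies to gaps. Treating the discrepancy as generic misspecification does not help, because misspecified linear problems can require exponentially many samples (Du et al. 2020). We therefore ask:

> *How many comparisons does alignment require if evaluators are only known to lean toward the better response?*

We answer this question for general model classes. For low-rank utilities, the answer is within a logarithm of the number required under a known choice model.

### 1.1. Our Contributions

**Modeling.** We assume only a lower bound on the evaluator's accuracy. Contexts may be adversarial, and no question has to be repeated.

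**Theoretical contributions.** Our algorithm makes $O(c^{-2}\Gamma\log|\mathcal F|)$ mistakes over an infinite horizon, where $\Gamma$ is a splitting dimension (Theorem 1). A matching lower bound holds for every finite family of utilities (Theorem 2). The central result, Theorem 3, bounds $\Gamma$ by an eluder dimension computed within a single context. It requires no linearity, convexity or coverage. Corollary 1 gives the exact order for low-rank utilities.

**Toward practical implementations.** A variant needs no knowledge of the evaluator's accuracy, handles infinite classes, and achieves all precisions simultaneously (Theorem 4).

**Managerial implications.** Suppose labels have noise level $\sigma$ and the evaluator's margin at gap $\varepsilon$ is $\phi(\varepsilon)$. Then one comparison is worth about $\sigma^2\phi(\varepsilon)^2/\varepsilon^2$ labels (Proposition 2).

## 2. Literature Review

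*Alignment under a choice model.* Known links are used for linear utilities by Saha (2021) and Zhu et al. (2023), and for general classes by Sekhari et al. (2023), whose bounds involve the eluder dimension of Russo and Van Roy (2013). Zhang et al. (2026) continue the study of general classes. Zhang and Ying (2025) and Kallus (2025) allow an unknown link, but still assume that one exists. Dudík et al. (2015) and Saha and Krishnamurthy (2022) need no link, and their bounds grow polynomially with the number of responses. We need no link and have no dependence on that number.

*Active learning with comparisons.* Kane et al. (2017) learn halfspaces by inferring labels from exact comparisons, and Hopkins et al. (2020) allow Massart and Tsybakov-type noise. These are the closest earlier results that extrapolate from order alone. They concern classification, and their dimension bounds use linear geometry. Our splitting dimension adapts the splitting index of Dasgupta (2005).

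*Probabilistic bisection and robust estimation.* Probabilistic bisection is due to Horstein (1963), and Frazier et al. (2019) extend it to vanishing accuracy on a line. Our weight update is a simple version of the prediction-market estimator of Appel and Kosoy (2025), which is related to defensive forecasting (Vovk et al. 2005). Choosing queries by a minimax program follows Foster et al. (2021). We claim neither idea. Those frameworks leave a complexity coefficient to be bounded in each problem, and their general upper and lower bounds differ. Our contribution is to bound the coefficient for comparisons and to close that gap here.

## 3. Model

### 3.1. Contexts, Responses and Utilities

Let $\mathcal X$ be a set of contexts and $\mathcal Y$ a finite set of responses. A *utility* is a function $u:\mathcal Y\to\mathbb R$. For a response $a$ and a pair $z=(a,b)$, write
$$D_u(a)=\max_y u(y)-u(a),\qquad u(z)=u(a)-u(b).$$

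The learner knows a finite class $\mathcal F$ of models $r:\mathcal X\times\mathcal Y\to\mathbb R$ containing the true model $r^*$. Its utilities at context $x$ form the family $\mathcal U_x=\{r(x,\cdot):r\in\mathcal F\}$. We normalize the gaps of these utilities to be at most one and take $\varepsilon\in(0,1]$. The letter $C$ denotes absolute constants.

**Example 1 (Low-rank utilities).** Let $r(x,a)=\langle f(x),v(x,a)\rangle$, with known features $v(x,a)\in\mathbb R^k$ and $f$ in any class, such as neural networks. Each $\mathcal U_x$ spans a space of dimension at most $k$. Whenever this holds, we say that $\mathcal F$ has *rank $k$*.

**Example 2 (Prediction).** Let $\mathcal Y$ be a grid in $[0,1]$ and $r(x,a)=-|a-f(x)|$, with $f$ in any class of $[0,1]$-valued functions. This is the prediction discrepancy of Cao and Bayati (2024).

### 3.2. Human Comparisons

In round $t$ the learner sees a context $x_t$, which may depend on the past. It recommends a response drawn from a distribution $p_t$ and submits one pair $z_t$ for comparison. The answer is $Z_t\in[-1,1]$, with positive values favoring the first response.

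**Assumption 1 ($(\varepsilon,c)$-reliability).** With $0<c\le1$ and $G_t$ the true utility gap of $z_t$,
$$\operatorname{sgn}(G_t)\,\mathbb E[Z_t\mid\text{past},x_t,z_t]\ \ge\ c\min\{|G_t|/\varepsilon,1\}.$$

Nothing is required at ties, and there is no upper bound on accuracy.

We say that the evaluator has *profile* $\psi$ if the left side is at least $\psi(|G_t|)$ whenever $G_t\ne0$, where $\psi:(0,1]\to(0,1]$ is nondecreasing and concave. Such an evaluator is $(\varepsilon,\psi(\varepsilon))$-reliable for every $\varepsilon$. Examples include $\psi(s)=\lambda s^\kappa$ with $0\le\kappa\le1$. The Gumbel random utility model with scale $\gamma$ has profile $\tanh(s/2\gamma)$, and it keeps this profile if the scale varies arbitrarily below $\gamma$.

We measure performance by the expected number of $\varepsilon$-mistakes under the recommendation distributions:
$$M_T(\varepsilon)=\sum_{t\le T}p_t\{a:D_{r^*(x_t,\cdot)}(a)>\varepsilon\}.$$
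With i.i.d. contexts, the recommendation rule of a uniformly chosen round errs on a new context with probability $\mathbb EM_T(\varepsilon)/T$. A mistake bound $B$ therefore gives sample complexity $B/\alpha$ for error probability $\alpha$.

## 4. Probabilistic Bisection over a Model Class

### 4.1. The Splitting Dimension

Let $\operatorname{clip}$ denote projection onto $[-1,1]$, and set $g_u(z)=\operatorname{clip}(u(z)/\varepsilon)$. Define
$$I(g)=\begin{cases}[g,1],&g>0,\\ [-1,1],&g=0,\\ [-1,g],&g<0.\end{cases}$$
Assumption 1 says that the mean answer lies in $I(cg_u(z))$ for the true utility $u$.

**Definition 1.** A finitely supported distribution $\nu$ on a family $\mathcal U$ is *undecided* if $\nu\{u:D_u(a)\le\varepsilon\}\le1/2$ for every response $a$. Its *disagreement* at $z$ is
$$\operatorname{dis}_\nu(z)=\min_{\beta\in[-1,1]}\mathbb E_{u\sim\nu}\operatorname{dist}\big(\beta,I(g_u(z))\big)^2 .$$
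The *splitting dimension* $\Gamma(\mathcal U,\varepsilon)$ is the least $\Gamma\ge1$ such that every undecided $\nu$ has a pair with disagreement at least $1/\Gamma$.

Disagreement is zero when all utilities order a pair the same way, however much their gaps differ. Such a pair would be informative under a choice model, but here it may reveal nothing.

Given numbers $\beta(z)\in[-1,1]$, we call $V_u(z)$ a *discrepancy for $\beta$* if
$$V_u(z)\ge s^2-2\beta(z)s\quad\text{for all $s$ between $0$ and $g_u(z)$.}\tag{1}$$
The squared distance in Definition 1 is a discrepancy. Indeed, for $g>0$ and $0\le s\le g$ we have $(g-\beta)_+^2\ge(s-\beta)_+^2\ge s^2-2\beta s$. The case $g<0$ is symmetric, and $g=0$ is trivial.

### 4.2. The Algorithm

**Algorithm 1.** Start with uniform weights $w$ on $\mathcal F$. In round $t$, identify each $r$ with $r(x_t,\cdot)$ and proceed as follows.

1. **Balance.** For each pair $z$, let $J_r(z)=I(cg_r(z))$. Choose $\beta(z)\in[-1,1]$ minimizing $\sum_rw(r)\operatorname{dist}(\beta,J_r(z))^2$, with $\beta(b,a)=-\beta(a,b)$. Let $e_r(z)$ be the projection of $\beta(z)$ onto $J_r(z)$, minus $\beta(z)$.
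2. **Recommend.** Find a distribution $p^0$ with $\sum_yp^0(y)\operatorname{sgn}\beta(a,y)\le0$ for all $a$. Consider the Markov chain that, from $y$, draws $y'\sim p^0$ and moves there if $\beta(y',y)>0$. Let $p_t$ be a stationary distribution.
3. **Query.** Choose a distribution $q_t$ on pairs that minimizes $\Lambda$ subject to $p_t\{D_r>3\varepsilon\}\le\Lambda\,\mathbb E_{q_t}e_r^2$ for all $r$. Submit $z_t\sim q_t$.
4. **Update.** Multiply $w(r)$ by $1+e_r(z_t)(Z_t-\beta(z_t))/16$.

The distribution $p^0$ is a maximal lottery (Fishburn 1984). It exists because a symmetric zero-sum game has value zero. Step 3 is a linear program in $\Lambda q_t$. If a pair splits the weight evenly and all gaps exceed $\varepsilon$, then $\beta=0$ and Step 4 is Horstein's update.

### 4.3. Sample Complexity

The first lemma limits how much the true model can disagree with the forecasts $\beta$. The second shows that mistakes force such disagreement.

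**Lemma 1.** If the conditional mean of $Z_t$ always lies in $J_r(z_t)$, then with probability at least $1-\delta$,
$$\sum_{t\ge1}\mathbb E_{q_t}e_r^2\le32\log(|\mathcal F|/\delta).$$

**Lemma 2.** Let $\mathcal U$ be a finite indexed family, $\beta$ antisymmetric, and $V$ a discrepancy for $\beta$. Suppose every undecided $\nu$ has a pair with $\mathbb E_\nu V_u(z)\ge1/\Gamma$, where $\Gamma\ge1$. If $p$ is obtained from $\beta$ as in Step 2, then some $q$ satisfies
$$p\{D_u>3\varepsilon\}\le112\,\Gamma\,\mathbb E_qV_u\quad\text{for all }u\in\mathcal U.$$

**Theorem 1 (Mistake bound).** Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies
$$M_\infty(3\varepsilon)\le\frac{3584}{c^2}\,\sup_x\Gamma(\mathcal U_x,\varepsilon)\,\log\frac{|\mathcal F|}{\delta}.$$

To state optimality, fix a family $\mathcal U$. For each class $\mathcal F$ with $|\mathcal F|\le N$ and $\mathcal U_x\subseteq\mathcal U$ for all $x$, take the minimax value of $\mathbb EM_\infty(\varepsilon)$ under Assumption 1. Let $M^*(\mathcal U,N)$ be the supremum of these values.

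**Theorem 2 (Minimax characterization).** Let $\mathcal U$ be finite, contain the zero function, and carry an undecided distribution. If $c\le1/3$ and $\sqrt N\ge1+\max\{|\mathcal U|,(64\Gamma(\mathcal U,\varepsilon))^4\}$, then
$$\frac{\Gamma(\mathcal U,\varepsilon)\log N}{768\,c^2}\ \le\ M^*(\mathcal U,N)\ \le\ C\,\frac{\Gamma(\mathcal U,\varepsilon/3)\log N}{c^2}.$$

The cost of alignment is thus a product of three factors: the structure of the responses, the size of the model class, and the reliability of the evaluator.

## 5. The Cost of Having No Choice Model

### 5.1. An Eluder Bound

It remains to show that $\Gamma$ is small. We use a scale-free form of the eluder dimension.

**Definition 2.** Let $d(\mathcal U,\tau)$ be the largest $n$ for which there are $u_1,\dots,u_n\in\mathcal U$ and pairs $z_1,\dots,z_n$ such that, for every $i$,
$$|u_i(z_i)|\ge\tau,\qquad\Big(\sum_{l<i}u_i(z_l)^2\Big)^{1/2}\le\frac{|u_i(z_i)|}{8}.$$

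**Theorem 3 (Main theorem).** For every family $\mathcal U$ of utilities, with no restriction on their range,
$$\Gamma(\mathcal U,\varepsilon)\le C\big(1+d(\mathcal U,\varepsilon/4)\big).$$
More generally, for any $\beta$ and any discrepancy $V$ for $\beta$, every undecided $\nu$ has a pair with $\mathbb E_\nu V_u(z)\ge1/\big(C(1+d(\mathcal U,\varepsilon/4))\big)$.

The eluder dimension measures how well gaps can be extrapolated from other gaps. Theorem 3 says that it also controls learning when gaps cannot be measured.

The idea is that gaps remain visible at ties. If a truncated gap $s$ has mean zero under $\nu$, then (1) gives $\mathbb E_\nu V\ge\mathbb E_\nu s^2$, whatever $\beta$ is. We therefore sort the responses into $O(d)$ nearly tied groups and compare within groups. Each utility must be truncated at its own scale, which depends on the groups, and the groups depend on the truncations. A fixed point resolves this circularity.

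### 5.2. Illustration on Specific Models

**Proposition 1.** Suppose all gaps in $\mathcal U$ are at most one. Let $\tau\le1$ and $L=1+\log_2(1/\tau)$.

(I) $d(\mathcal U,\tau)\le L(1+d_E)$, where $d_E$ is the $(\tau/2)$-eluder dimension of the functions $z\mapsto u(z)$, in the sense of Russo and Van Roy (2013).

(II) If $\mathcal U$ spans a space of dimension $k$, then $d(\mathcal U,\tau)\le Ck\log(2k/\tau)$.

(III) In Example 2, $d(\mathcal U_x,\tau)\le2L$.

**Corollary 1 (Exact rate for rank $k$).** Let $k\ge6$, $\varepsilon\le\min\{1/k,2^{-12}\}$, $c\le1/3$ and $N\ge(Ck\log(1/\varepsilon))^8$. Over rank-$k$ classes of size at most $N$, the worst-case minimax expected number of $\varepsilon$-mistakes is
$$\Theta\!\left(\frac{k\,\log(1/\varepsilon)\,\log N}{c^2}\right).$$

### 5.3. Comparisons Versus Labels

Now give the learner more information. Comparisons take values $\pm1$ with mean exactly $\phi(G_t)$, where $\phi$ is a known odd function whose restriction to $(0,1]$ is a profile. The learner may also use *label rounds*, which return unbiased labels in $[-\sigma,\sigma]$ for the utilities of two distinct responses. Contexts are i.i.d., and the type of each round is chosen before its context is seen.

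**Proposition 2.** Let $2\varepsilon\le\min\{1,\sigma\}$. With $n$ label rounds and $m$ comparisons, put
$$Q=n\varepsilon^2/\sigma^2+m\,\phi(\varepsilon)^2.$$

(I) If $\mathcal F$ has rank $k$ and $Q\ge Ck\log(2k/\varepsilon)\log(2|\mathcal F|)$, then Algorithm 1 yields a rule whose probability of an $\varepsilon$-mistake is at most $1/16$.

(II) For $k\ge2$ and every integer $H\ge(8k)^4$, there is a rank-$k$ class of size $kH$ on which $Q\le k\log H/128$ forces this probability to be at least $1/8$ for some $r^*$.

Part (I) uses only reliability, whereas part (II) holds with the link known. In the worst case over rank-$k$ classes, a choice model therefore saves at most a factor of order $\log(2k/\varepsilon)$.

Up to the same factor, comparisons beat labels exactly when $\sigma^2\phi(\varepsilon)^2\gtrsim\varepsilon^2$. For $\phi(s)=\lambda s^\kappa$ this reads $\lambda^2\sigma^2\gtrsim\varepsilon^{2-2\kappa}$. It is the analogue for actions of the label-noise-to-comparison-accuracy condition of Cao and Bayati (2024). Their condition compares two upper bounds and contains a power of the dimension. Ours is also necessary and contains no such power.

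## 6. Practical Implementations

In practice the profile is unknown and the model class is infinite. We handle both by running Algorithm 1 on a finite net, with copies of each model indexed by guesses of $\varepsilon$ and $c$. Appendix A.3 gives the details.

**Theorem 4 (Unknown accuracy).** Let $T\ge8$. Suppose $r^*$ has gaps at most one and is uniformly within $T^{-2}$ of a member of $\mathcal F$. Put
$$B=C\Big(1+\sup_xd\big(\mathcal U_x,\tfrac1{4T}\big)\Big)\log T\,\log\frac{|\mathcal F|\log T}{\delta}.$$
There is an algorithm depending only on $\mathcal F$ and $T$ such that, for every profile $\psi$, with probability at least $1-\delta$,
$$M_T(\varepsilon)\le B/\psi(\varepsilon)^2\quad\text{for all }\varepsilon\in[8/T,1].$$

The cumulative utility loss of the recommendations is $\int_0^1M_T(\varepsilon)\,d\varepsilon$. For $\psi(s)=\lambda s$, it is at most $8+2\sqrt{BT}/\lambda$. With bounded linear utilities in dimension $k$, this is $\widetilde O(k\sqrt T/\lambda)$, the familiar Bradley–Terry order. For $\psi(s)=\lambda s^\kappa$ with $\kappa<1/2$, the loss is at most $8+B/(\lambda^2(1-2\kappa))$.

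In Example 2, for any regression class, $\widetilde O(\log|\mathcal F|/(\alpha\psi(\varepsilon)^2))$ comparisons give error probability $\alpha$. No labeled first stage is needed.

## 7. Discussion and Concluding Remarks

Our results address the three questions of Cao and Bayati (2024) at the level of sample complexity. Bisection extends to arbitrary model classes, it applies to actions, and its query rule is minimax optimal in the sense of Theorem 2.

Several limitations suggest future work. The algorithm runs in time polynomial in $|\mathcal F|$ and $|\mathcal Y|$, which is usually exponential in the number of parameters. Theorem 2 is a worst case over classes built from $\mathcal U$, and a particular class may be easier. The constant in Theorem 3 is very large. Finally, we charge for the number of comparisons and not for the quality of the responses compared, which suits an evaluation team better than a live experiment.

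## References

Appel A, Kosoy V (2025) Regret bounds for robust online decision making. arXiv:2504.06820.

Cao J, Bayati M (2024) A probabilistic approach for model alignment with human comparisons. arXiv:2403.10771.

Chase Z, Ito S, Mehalel I (2025) A tight lower bound for non-stochastic multi-armed bandits with expert advice. Preprint.

Dasgupta S (2005) Coarse sample complexity bounds for active learning. *NeurIPS*.

Du SS, Kakade SM, Wang R, Yang LF (2020) Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.

Dudík M, Hofmann K, Schapire RE, Slivkins A, Zoghi M (2015) Contextual dueling bandits. *COLT*.

Fishburn PC (1984) Probabilistic social choice based on simple voting comparisons. *Rev. Econom. Stud.* 51(4).

Foster DJ, Kakade SM, Qian J, Rakhlin A (2021) The statistical complexity of interactive decision making. arXiv:2112.13487.

Frazier PI, Henderson SG, Waeber R (2019) Probabilistic bisection converges almost as quickly as stochastic approximation. *Math. Oper. Res.* 44(2).

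Hopkins M, Kane D, Lovett S, Mahajan G (2020) Noise-tolerant, reliable active classification with comparison queries. *COLT*.

Horstein M (1963) Sequential transmission using noiseless feedback. *IEEE Trans. Inform. Theory* 9(3).

Kallus N (2025) Semiparametric preference optimization: Your language model is secretly a single-index model. arXiv:2512.21917.

Kane DM, Lovett S, Moran S, Zhang J (2017) Active classification with comparison queries. *FOCS*.

Russo D, Van Roy B (2013) Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.

Saha A (2021) Optimal algorithms for stochastic contextual preference bandits. *NeurIPS*.

Saha A, Krishnamurthy A (2022) Efficient and optimal algorithms for contextual dueling bandits under realizability. *ALT*.

Sekhari A, Sridharan K, Sun W, Wu R (2023) Contextual bandits and imitation learning via preference-based active queries. arXiv:2307.12926.

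Vovk V, Takemura A, Shafer G (2005) Defensive forecasting. *AISTATS*.

Zhang C, Li X, Di Q, Zhang W, Gu Q (2026) Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011.

Zhang Q, Ying L (2025) Provable reinforcement learning from human feedback with an unknown link function. Preprint.

Zhu B, Jordan MI, Jiao J (2023) Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*.

## Appendix A. Proofs

### A.1. Proofs in Section 4

**Proof of Lemma 1.** All intervals lie in $[-1,1]$, so $\beta(z)$ also minimizes the objective of Step 1 over $\mathbb R$. The first-order condition is $\sum_rw(r)e_r(z)=0$. Hence the update preserves total weight.

Put $\xi=e_r(Z_t-\beta)/16$, evaluated at $z_t$. Then $|\xi|\le|e_r|/8\le1/4$, so the weights stay in $(0,1]$. If the mean answer $b$ lies in $J_r$, then $e_r(b-\beta)\ge e_r^2$. Using $(1+\xi)^{-1}\le1-\xi+2\xi^2$, we get
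$$\mathbb E[(1+\xi)^{-1}\mid\text{past},x_t,z_t]\le1-e_r^2/16+e_r^2/32=1-e_r^2/32.$$
Averaging over $z_t\sim q_t$ shows that
$$\frac{w_1(r)}{w_{T+1}(r)}\exp\Big(\frac1{32}\sum_{t\le T}\mathbb E_{q_t}e_r^2\Big)$$
is a nonnegative supermartingale starting at one. By Ville's inequality it stays below $1/\delta$ with probability at least $1-\delta$. Now use $w_{T+1}(r)\le1$ and $w_1(r)=1/|\mathcal F|$. ∎

**Proof of Lemma 2.** Rescale so that $\varepsilon=1$. Taking $s=0$ in (1) gives $V\ge0$. Call $u$ *dissenting* if $p^0\{D_u\ge2\}\ge3/4$.

*Dissenting utilities.* For each $a$, the definition of $p^0$ gives $p^0\{y:\beta(a,y)\le0\}\ge1/2$. Suppose $u$ dissents and $D_u(a)\le1$. Then a set of $y$ of $p^0$-mass at least $1/4$ has $g_u(a,y)=1$ and $\beta(a,y)\le0$. On this set $V_u(a,y)\ge1$.

Let $\nu$ be a distribution on dissenting utilities. If it is undecided, some pair has $\mathbb E_\nu V\ge1/\Gamma$. Otherwise some $a$ has $\nu\{D_u(a)\le1\}>1/2$, and then some pair $(a,y)$ has $\mathbb E_\nu V\ge1/8$. By the minimax theorem, there is $q'$ with $\mathbb E_{q'}V_u\ge1/(8\Gamma)$ for every dissenting $u$.

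*Other utilities.* Let $f=\min\{(D_u-2)_+,1\}$, so that $p^0\{f=0\}\ge1/4$. Draw $(y,y')\sim p\otimes p^0$, and let $y''$ be the next state of the chain. The number $s=f(y')-f(y)$ lies between $0$ and $g_u(y,y')$. If the chain selects the response with strictly larger $f$, then $\beta(y,y')s\le0$, so $V_u(y,y')\ge s^2$. In all cases,
$$f(y'')\le\min\{f(y),f(y')\}+V_u(y,y')^{1/2}.$$
Take $L^2$ norms. Since $y''\sim p$,
$$\|f\|_{L^2(p)}\le\sqrt{3/4}\,\|f\|_{L^2(p)}+(\mathbb E_{p\otimes p^0}V_u)^{1/2}.$$
Thus $p\{D_u>3\}\le\mathbb E_pf^2\le56\,\mathbb E_{p\otimes p^0}V_u$. The distribution $q=(q'+p\otimes p^0)/2$ covers both cases. ∎

**Proof of Theorem 1.** Let $\tilde\beta=\operatorname{clip}(\beta/c)$. It has the same signs as $\beta$, so Step 2 is unchanged if we substitute it for $\beta$. When $g_r>0$, we have $|e_r|/c=(g_r-\beta/c)_+\ge(g_r-\tilde\beta)_+$. The case $g_r<0$ is symmetric, so always
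$$e_r^2/c^2\ge\operatorname{dist}(\tilde\beta,I(g_r))^2.\tag{2}$$
Hence $e_r^2/c^2$ is a discrepancy for $\tilde\beta$ whose $\nu$-mean is at least $\operatorname{dis}_\nu$. Lemma 2 gives $\Lambda\le112\,\Gamma(\mathcal U_{x_t},\varepsilon)/c^2$ in Step 3. Sum the constraint for $r^*$ over $t$ and apply Lemma 1. ∎

Our lower bounds hide a utility behind one of many random context bits. Related constructions appear for bandits with expert advice (Chase et al. 2025).

**Lemma 3.** Let $\nu$ be undecided, $K\ge1$ and $H\ge(16K)^4$. Contexts are i.i.d. uniform on $\{\pm1\}^H$. The true model is indexed by independent $u\sim\nu$ and uniform $j\in\{1,\dots,H\}$, and its utility is $u$ whenever $x_j=1$.

Suppose that, given the query, the observation in round $t$ has density $1+x_{t,j}\xi_{t,u}$ relative to a reference law $P_0$ that does not depend on $(u,j)$. Here $\xi_{t,u}$ does not depend on $j$, and under $P_0$ it has conditional mean zero and conditional variance $\chi_{t,u}$. Suppose there are numbers $v_t$, determined before $x_t$ is drawn, with
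$$\mathbb E_\nu\chi_{t,u}\le v_t,\qquad\chi_{t,u}\le Kv_t,\qquad\sum_{t\le T}v_t\le\frac{\log H}{16}.$$
Then the recommendation $\hat y$ in round $T+1$ is an $\varepsilon$-mistake with probability at least $1/8$.

**Proof.** For each $u$, replace $\xi_{t,u}$ by zero from the first round in which $\sum_{s\le t}\chi_{s,u}>\frac12\log H$. Let $A_u$ be the event that this does not happen by time $T$. Markov's inequality gives $(\nu\otimes P_0)(A_u^c)\le1/8$.

Fix $u$ and set $L_{t,j}=\prod_{s\le t}(1+x_{s,j}\xi_{s,u})$. Under $P_0$ this is a martingale, and the truncation gives $\mathbb E_0L_{T,j}^2\le\sqrt H$. The martingale $H^{-1}\sum_jL_{t,j}$ has increment $\xi_{t,u}H^{-1}\sum_jL_{t-1,j}x_{t,j}$. Given the past, the second moment of this increment is at most $Kv_tH^{-2}\sum_jL_{t-1,j}^2$. Also $\mathbb E_0[v_tL_{t-1,j}^2]\le\mathbb E_0[v_tL_{T,j}^2]$, because $L_{t,j}^2$ is a submartingale.

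Let $R_u=H^{-1}\sum_jL_{T,j}(1+x_{T+1,j})$. Summing the increments and using the independence of $x_{T+1}$,
$$\mathbb E_0(R_u-1)^2\le\frac{K(\log H)/16+1}{\sqrt H}\le\frac1{64},$$
where we used $\log H\le2H^{1/4}$.

On $A_u$, $L_{T,j}$ is the true likelihood ratio. Under $P_0$, the recommendation is independent of $u$, so $D_u(\hat y)>\varepsilon$ with probability at least $1/2$. The probability of a mistake with $x_{T+1,j}=1$ is therefore at least
$$\tfrac12\,\mathbb E_\nu\mathbb E_0\big[R_u\mathbf 1\{A_u,\ D_u(\hat y)>\varepsilon\}\big]\ge\tfrac12\big(\tfrac12-\tfrac18-\tfrac18\big)=\tfrac18.\qquad∎$$

**Proof of Theorem 2.** An $(\varepsilon,c)$-reliable evaluator is $(\varepsilon/3,c/3)$-reliable. Integrating the tail bound of Theorem 1 gives the upper bound.

For the lower bound, write $\Gamma=\Gamma(\mathcal U,\varepsilon)$. Disagreement never exceeds one, so by compactness some undecided $\nu$ has $\operatorname{dis}_\nu(z)\le1/\Gamma$ for all $z$. Let $\beta(z)$ attain the minimum in Definition 1, and let $\beta(z)+e_u(z)$ be its projection onto $I(g_u(z))$.

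Take $H=\lfloor\sqrt N\rfloor$. Model $(u,j)$ has utility $u$ when $x_j=1$ and utility zero otherwise, so there are at most $N$ models. Its evaluator answers $\pm1$ with mean $c(\beta(z)+x_je_u(z))$. This mean has absolute value at most $3c\le1$ and satisfies Assumption 1.

Let $P_0$ have mean answer $c\beta(z)$. Then $\xi_{t,u}=ce_uZ_t/(1+c\beta Z_t)$ has mean zero under $P_0$, and
$$\chi_{t,u}=\frac{c^2e_u^2}{1-c^2\beta^2}\le2c^2e_u^2.$$
Lemma 3 applies with $v_t=2c^2/\Gamma$ and $K=4\Gamma$, for every $0\le T\le\Gamma\log H/(32c^2)$. Summing over these $T$ gives at least $\Gamma\log H/(256c^2)$ expected mistakes, and $\log H\ge\frac13\log N$. ∎

### A.2. Proofs in Section 5

**Proof of Theorem 3.** It suffices to prove the second statement. Rescale so that $\varepsilon=1$, and set
$$d=d(\mathcal U,1/4),\qquad n=100(d+1),\qquad R=16\cdot10^6\,n.$$
Let $\nu$ be undecided. Suppose, for a contradiction, that
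$$\iota:=\max_z\mathbb E_\nu V_u(z)\le\frac1{5600^2R}.$$
We construct a sequence of length $d+1$ satisfying Definition 2.

*Step 1: Groups and scales.* Fix a maximizer $b_u$ of each $u$. Given a score vector $\mu\in[0,1]^{\mathcal Y}$, put
$$W(a,j)=(1-|R\mu(a)-j|)_+,\qquad j=0,\dots,R.$$
These weights sum to one over $j$. Draw $u\sim\nu$ and then a group $J\sim W(b_u,\cdot)$. For each group $j$ of positive probability, let $\pi_j$ be the law of $b_u$ given $J=j$. For every $u$, define $\rho=\rho(u,j)$ and $h_{u,j}$ by
$$h_{u,j}(a)=\min\Big\{\frac{D_u(a)+1/4}{\rho},1\Big\},\qquad\mathbb E_{a\sim\pi_j}h_{u,j}(a)=\frac14.\tag{3}$$
The expectation is continuous in $\rho$, is at least $1/4$ at $\rho=1$, and tends to zero. It is strictly decreasing wherever it is below one. So $\rho$ is unique, is at least one, and depends continuously on $\pi_j$.

Write $h=h_{u,J}$, a random function on $\mathcal Y$. The map $\mu\mapsto\mathbb Eh$ sends $[0,1]^{\mathcal Y}$ to itself. It is continuous: the contribution of group $j$ is continuous where that group has positive probability, and is always bounded by that probability. By Brouwer's theorem we may fix $\mu$ such that
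$$\mu(a)=\mathbb Eh(a)\quad\text{for all }a.$$

*Step 2: Two inequalities for fixed pairs.* Since $\rho\ge1$, the variable $s=h(b)-h(a)$ lies between $0$ and $g_u(a,b)$. Averaging (1) gives
$$\mathbb E(h(a)-h(b))^2\le\iota+2|\mu(a)-\mu(b)|.$$
Scores in the support of $\pi_j$ differ by at most $2/R$, and $\iota\le1/R$. Hence, for every fixed group $j$,
$$\mathbb E\operatorname{Var}_{\pi_j}(h)\le\tfrac12(\iota+4/R)\le\frac5{2R}.\tag{4}$$

If $\mu(a)\le\mu(b)$, then $\mathbb Es\ge0$. Choose $\lambda\in[0,1]$ so that $s'=\lambda s_+-s_-$ has mean zero. This variable also lies between $0$ and $g_u(a,b)$, so (1) gives $\mathbb Es'^2\le\iota$. Therefore
$$\mathbb E(h(a)-h(b))_+^2\le\iota\quad\text{whenever }\mu(a)\le\mu(b).\tag{5}$$

*Step 3: Most utilities respect the order of the groups.* Let $a^\circ$ minimize $\mu$. Fix a parity. List the point mass at $a^\circ$, followed by the distributions $\pi_j$ of that parity in increasing order of $j$. Let $\bar h_0,\dots,\bar h_K$ be the means of $h$ under these distributions, where $K\le R$.

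Distinct groups of equal parity have indices at least two apart. So every response in an earlier distribution has score at most that of every response in a later one. By (5) and Jensen's inequality, $\mathbb E(\bar h_i-\bar h_{i'})_+^2\le\iota$ for $i<i'$.

Every integer interval in $[0,K]$ is a concatenation of dyadic intervals, with at most two of each length. There are at most $R2^{-l}$ dyadic intervals of length $2^l$. Bounding the largest decrease at each length by the root of the sum of squares gives
$$\mathbb E\max_{i\le i'}(\bar h_i-\bar h_{i'})\le2\sum_{l\ge0}\sqrt{R2^{-l}\iota}\le7\sqrt{R\iota}.$$

Call $(u,J)$ *regular* if this maximum is at most $1/4$ for both parities. Regularity fails with probability at most $56\sqrt{R\iota}\le1/100$. Write $j\preceq J$ if $j\le J$ and the two have equal parity. By (3), regularity implies
$$h(a^\circ)\le\tfrac12,\qquad\mathbb E_{\pi_j}h\le\tfrac12\quad\text{for all groups }j\preceq J.\tag{6}$$

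If $(u,J)$ is regular and $\rho\le5/2$, then (6) gives $D_u(a^\circ)\le1$. Because $\nu$ is undecided, this has probability at most $1/2$. Consequently
$$\mathbb P(\text{regular and }\rho>5/2)\ge0.49.\tag{7}$$

*Step 4: A long sequence.* Draw $n$ independent copies $(u_i,J_i)$, with associated $\rho_i$ and $h_i$. Given these, draw $a_i\sim\pi_{J_i}$ independently and put $z_i=(b_{u_i},a_i)$. Given $J_i=j$, the pair $z_i$ has law $\pi_j\otimes\pi_j$. Call $i$ *good* if:

- (a) $(u_i,J_i)$ is regular and $\rho_i>5/2$;
- (b) $h_i(a_i)\ge1/5$;
- (c) $S_i:=\sum_{l\ne i:\,J_l\preceq J_i}\min\{u_i(z_l)^2/\rho_i^2,1\}\le1/6400$.

Given $(u_i,J_i)$, the variable $h_i(a_i)$ lies in $[0,1]$ and has mean $1/4$. So (b) has conditional probability at least $1/16$.

For (c), note that for all $a,b$,
$$\min\{u_i(a,b)^2/\rho_i^2,1\}\le(h_i(a)-h_i(b))^2+\mathbf 1\{h_i(a)=1\}+\mathbf 1\{h_i(b)=1\}.$$
Under (a), if $j\preceq J_i$, then (6) and Chebyshev's inequality give $\pi_j\{h_i=1\}\le4\operatorname{Var}_{\pi_j}(h_i)$. The right side therefore has mean at most $10\operatorname{Var}_{\pi_j}(h_i)$ under $\pi_j\otimes\pi_j$. For $l\ne i$, $(J_l,z_l)$ is independent of $(u_i,J_i)$. By (4),
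$$\mathbb E[S_i\mathbf 1\{\text{(a)}\}]\le25n/R.$$
So (a) holds and (c) fails with probability at most $6400\cdot25n/R=1/100$.

Together with (7), each index is good with probability at least $0.49/16-0.01>1/50$. Some realization therefore has at least $2(d+1)$ good indices, of which at least $d+1$ have groups of the same parity. List these in nondecreasing order of $J_i$. For each of them, (a) and (b) give
$$u_i(z_i)=D_{u_i}(a_i)\ge\rho_i/5-1/4\ge\rho_i/10\ge1/4.$$
By (c), no term of $S_i$ is truncated. The gaps of $u_i$ on the earlier pairs thus have Euclidean norm at most $\rho_i/80\le u_i(z_i)/8$. This contradicts the definition of $d$. ∎

**Proof of Proposition 1.** Take a sequence as in Definition 2. For (I) and (III), split it into at most $L$ subsequences, on each of which $|u_i(z_i)|\in[\tau',2\tau')$ for some $\tau'\ge\tau$.

(I) Recall that $z$ is $s$-independent of earlier points if two functions differ by more than $s$ at $z$, and by at most $s$ in Euclidean norm on the earlier points. The number $d_E$ is the greatest length of a sequence of such points for a common $s\ge\tau/2$.

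Let $u$ be the last utility in a subsequence. For each earlier $i$ in it, $|(u_i-u)(z_i)|\ge3\tau'/4$, while $u_i-u$ has norm at most $\tau'/2$ on the preceding pairs. So the subsequence has length at most $1+d_E$.

(II) Let $n$ be the length. The matrix $(u_i(z_l))$ has rank $k'\le k$. Using an orthonormal basis of its row space, write $u_i(z_l)=\langle\theta_i,v_l\rangle$ in $\mathbb R^{k'}$ with $\sum_lv_lv_l^\top=\mathrm{Id}$. Then $\|\theta_i\|^2\le n$.

Put $A_i=(\tau^2/n)\mathrm{Id}+\sum_{l<i}v_lv_l^\top$. We have $\theta_i^\top A_i\theta_i\le2u_i(z_i)^2$, so Cauchy–Schwarz gives $v_i^\top A_i^{-1}v_i\ge1/2$. Thus $\det A_{i+1}\ge\frac32\det A_i$, and
$$(3/2)^n\le(1+n/\tau^2)^k.$$
This gives $n\le Ck\log(2k/\tau)$.

(III) Let $u_i=-|\cdot-f_i|$, and let $z_l$ have midpoint $t_l$ and length $w_l$. Then $|u_i(z_l)|=\min\{2|f_i-t_l|,w_l\}$. Within a subsequence, $w_l\ge\tau'$ and $|f_l-t_l|\ge\tau'/2$, while $|f_i-t_l|\le\tau'/8$ for $l<i$. Three terms would give
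$$|f_2-t_2|\le|f_2-t_1|+|t_1-f_3|+|f_3-t_2|\le3\tau'/8,$$
a contradiction. ∎

**Proof of Corollary 1.** The upper bound follows from Theorems 1 and 3 and Proposition 1(II), at precision $\varepsilon/3$. For the lower bound, we construct a rank-$k$ family with large $\Gamma$. The geometric spacing is in the spirit of the three-dimensional example of Kane et al. (2017).

Let $k'=\lfloor k/3\rfloor$ and $L=\lfloor\log_{4096}(1/\varepsilon)\rfloor$. The responses are the pairs $(j,i)$ with $1\le j\le L$ and $1\le i\le k'$, in lexicographic order. Call $i$ the *type* of $(j,i)$. Let $t_i(a)$ be twice the number of type-$i$ responses up to and including $a$, minus one if $a$ has type $i$. Then $t_i$ is nondecreasing, and it equals $2j-1$ only at $(j,i)$. Define
$$P(s)=-s+2s^2-s^3/2,\qquad u_{(j,i)}(a)=4\varepsilon\,P\big(4^{t_i(a)-2j+1}\big).$$
These utilities lie in the span of the $3k'$ functions $4^{t_i},16^{t_i},64^{t_i}$. Their gaps are at most $\varepsilon\,64^{2L}\le1$.

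The polynomial $P$ is negative and decreasing on $(0,1/4]\cup[4,\infty)$, and $P(1)=1/2$. So $b$ is the only $\varepsilon$-optimal response for $u_b$, and $u_b$ is nonincreasing on the remaining responses.

The uniform distribution $\nu$ on these $k'L$ utilities is undecided. For $a<b$, every utility except $u_b$ has $u(a)\ge u(b)$. Taking $\beta=1$ gives $\operatorname{dis}_\nu(a,b)\le4/(k'L)$, and the reversed pair is symmetric. Thus $\Gamma\ge k'L/4$. Add the zero function and apply Theorem 2. Its condition on $N$ holds because $\Gamma\le Ck\log(1/\varepsilon)$. ∎

**Proof of Proposition 2.** (I) The difference of two labels, divided by $2\sigma$, is an $(\varepsilon,\varepsilon/2\sigma)$-reliable answer. Use only the type of round that contributes more to $Q$. Apply Theorems 1 and 3 and Proposition 1(II) at precision $\varepsilon/3$, and return the rule of a uniformly chosen round.

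(II) Take $k$ responses and the models $r_{i,j}(x,a)=2\varepsilon x_j\mathbf 1\{a=i\}$. The uniform distribution on the utilities $2\varepsilon\mathbf 1\{a=i\}$ is undecided. Let the labels be independent with values $\pm\sigma$, and let $P_0$ make all signs fair.

A query has $\xi_{t,i}=0$ unless it involves response $i$ and a different response. In that case $\xi_{t,i}$ is a fair sign times $\phi(2\varepsilon)$ for a comparison, or times $2\varepsilon/\sigma$ for a label round. So we may take $K=k/2$, with $v_t=2\phi(2\varepsilon)^2/k$ or $v_t=8\varepsilon^2/(k\sigma^2)$, respectively. Concavity gives $\phi(2\varepsilon)\le2\phi(\varepsilon)$, so $\sum_tv_t\le8Q/k\le(\log H)/16$. Lemma 3 completes the proof. ∎

### A.3. Proof in Section 6

**Proof of Theorem 4.** Let $\eta=T^{-2}$, and let $\mathcal G$ be the set of powers of two in $[1/T,1]$. Run Algorithm 1 on the triples $h=(r,\varepsilon',c)\in\mathcal F\times\mathcal G^2$, with two changes.

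First, if $G$ is the gap of $z$ under $r$, use the interval $J_h(z)=I(cg'_h(z))$, where
$$g_h'(z)=\operatorname{clip}\big(\operatorname{sgn}(G)(|G|-2\eta)_+/\varepsilon'\big).$$
Second, in Step 3 use the constraints
$$p_t\{D_r>3\varepsilon'\}\le\Lambda\,\mathbb E_{q_t}V_h,\qquad V_h=e_h^2/c^2+8\eta/\varepsilon'.$$

*The value of Step 3.* Fix $c$, and consider the utilities $r(x_t,\cdot)/\varepsilon'$ at precision one. Their clipped gaps differ from $g_h'$ by at most $2\eta/\varepsilon'$. With $\tilde\beta=\operatorname{clip}(\beta/c)$, the function $s\mapsto s^2-2\tilde\beta s$ is 4-Lipschitz on $[-1,1]$. So (2), applied to $g'_h$, shows that $V_h$ is a discrepancy for $\tilde\beta$.

The second condition of Definition 2 is unchanged when individual utilities are rescaled. Hence this family has dimension at most $d:=\sup_xd(\mathcal U_x,1/(4T))$ at threshold $1/4$. Theorem 3 and Lemma 2 give a query distribution for each $c$. The same $p_t$ serves every $c$, since Step 2 uses only signs. Averaging these distributions gives $\Lambda\le C(1+d)|\mathcal G|$.

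*Counting mistakes.* Let $r\in\mathcal F$ be within $\eta$ of $r^*$. Its shrunken gap always lies between zero and the true gap. So every triple $(r,\varepsilon',c)$ with $c\le\psi(\varepsilon')$ satisfies the hypothesis of Lemma 1. By a union bound, with probability at least $1-\delta$, all these triples satisfy
$$M_T(3\varepsilon'+2\eta)\le C(1+d)|\mathcal G|\Big(\frac{32}{c^2}\log\frac{|\mathcal F||\mathcal G|^4}{\delta}+\frac{8\eta T}{\varepsilon'}\Big).$$
The last term in the parentheses is at most $8$.

Given $\varepsilon\in[8/T,1]$, choose $\varepsilon'\in\mathcal G\cap[\varepsilon/8,\varepsilon/4]$. Then $3\varepsilon'+2\eta\le\varepsilon$, and concavity gives $\psi(\varepsilon')\ge\psi(\varepsilon)/8$. If $\psi(\varepsilon')<2/T$, the claimed bound exceeds $T$ and is trivial. Otherwise choose $c\in\mathcal G\cap[\psi(\varepsilon')/2,\psi(\varepsilon')]$ in the display above. ∎
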